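\documentclass[10pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\scsp}{\texttt{SCSP}}
\newcommand{\gscsp}{\texttt{GSCSP}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title[Local stability of Carath\'eodory-Steinitz pruning]{A short proof of local stability for nondegenerate streaming Carath\'eodory-Steinitz pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Streaming Carath\'eodory-Steinitz pruning compresses a positive quadrature rule to at most $N$ nodes without changing its moments over an $N$-dimensional function space. B\v{e}l\'ik, Chan, and Narayan proved that the version which reads one node at a time and takes the shortest pruning step is locally Lipschitz in total variation. Their theorem assumes that the space is a Chebyshev system on the input nodes and that the unperturbed run has no ties. A perturbation may change the weights and append any number of nodes from a fixed set on which the functions are bounded.

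We give a short proof under the same hypotheses. It writes each intermediate rule in closed form and checks one pair of strict linear inequalities, so that no error is propagated between iterations. The proof shows that the algorithm acts on small admissible perturbations as a fixed linear projection, and it gives a local Lipschitz constant within a factor of three of the best possible.
\end{abstract}

\maketitle

\section{Introduction}
Quadrature rules with positive weights are used throughout scientific computing, and the rules that are easiest to obtain often have far more nodes than one can afford. When accuracy is measured by $N$ moments, most nodes can be discarded. Carath\'eodory-Steinitz pruning does this by moving the weights along kernel vectors of the moment matrix until at most $N$ of them are nonzero \cite{steinitz,davis,piazzon}. Streaming versions keep only a few more than $N$ nodes in memory. They include the implicit quadrature rule of \cite{vdb} and the \scsp{} and \gscsp{} algorithms of B\v{e}l\'ik, Chan, and Narayan \cite{bcn}.

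Each pruning step makes a discrete choice, however, so the output need not depend continuously on the input. The main theorem of \cite{bcn} (Theorem 4.1 there) states that \scsp{} and \gscsp{}, run with $N+1$ active nodes and the shortest-step rule, are locally Lipschitz in total variation at every $M$-point input that satisfies a Chebyshev condition and produces no ties. The perturbation may append arbitrarily many nodes from a fixed set on which the moment functions are bounded. The number of steps is therefore unbounded, and continuity of each step is not enough. The proof in \cite[Appendix A]{bcn}, the only one we know of, has two inductions. The first carries an error bound through the original nodes with geometrically growing constants, and the second sums the updates caused by the appended nodes.

Our contribution is a shorter proof of the full theorem, restated below as Theorem \ref{thm:main}. It rests on two observations. First, a rule on $N$ unisolvent nodes is determined by its moments. Once the nodes of an intermediate rule are known, its weights are thus an explicit linear function of the input. Second, a step deletes a given node without a tie exactly when transferring that node's moments to the other $N$ nodes leaves each of their weights positive and less than doubled (Lemma \ref{lem:step}). The unperturbed run satisfies these strict inequalities at every step. At an appended node, whose unperturbed weight is zero, they read $0<\nu<2\nu$, with $\nu$ the unperturbed output. Hence one positive margin serves all steps, however many there are, and a small perturbation cannot use it up.

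The same argument improves the Lipschitz constant. A factor of at least $2^{M-N}$ in \cite{bcn} is replaced by the Lebesgue constant of the output nodes, and Remark \ref{rem:sharp} shows that the result is optimal up to a factor of three.

\section{Background}
We write $[M]=\{1,\ldots,M\}$, and $\delta_x$ is the unit mass at $x$. For a finitely supported signed measure $\alpha$, the weight at $x$ is $\alpha(x)$, and $\|\alpha\|=\sum_x|\alpha(x)|$. An inequality between measures holds \emph{on} $Z$ if it holds between their weights at every point of $Z$. All arithmetic is exact.

\subsection{Finitely supported measures}
Let $\mu$ be a positive measure on a set $X$, and let $V=\operatorname{span}\{v_1,\ldots,v_N\}$ be an $N$-dimensional subspace of $L^1_\mu(X)$ whose elements are real functions defined at every point. The \emph{moments} of $\alpha$ are the numbers $\int v\,d\alpha$ for $v\in V$. The rule to be pruned is
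\[
  \mu_M=\sum_{m\in[M]}w_m\delta_{x_m},\qquad w_m>0,\qquad M>N,
\]
with distinct nodes listed in the order $\Sigma=(x_1,\ldots,x_M)$.

\subsection{The streaming pruning construction}
Let $\beta$ be a positive measure with exactly $N+1$ nodes. By a dimension count, these nodes carry a signed measure $\eta\neq0$ whose moments vanish, which we call a \emph{kernel vector}. A \emph{pruning step} selects a node and updates $\beta$ by
\begin{equation}\label{eq:step}
  p\in\argmin_{x\,:\,\eta(x)\neq0}\frac{\beta(x)}{|\eta(x)|},
  \qquad
  \beta\;\longmapsto\;\beta-\frac{\beta(p)}{\eta(p)}\,\eta .
\end{equation}
This is the shortest move along $\pm\eta$ that makes a weight vanish. The new measure is nonnegative and has the moments of $\beta$. Rescaling $\eta$ by a nonzero number changes neither the minimizers nor the update.

Algorithm \ref{alg:scsp} applies this step to a stream of nodes. It is \cite[Algorithm 2]{bcn}, written for measures, with the settings that the stability theorem of that paper assumes: buffer parameter $k=1$ and the sign rule \cite[(9)]{bcn}. The \gscsp{} algorithm is the implementation that finds $\eta$ by Givens rotations. Nothing below depends on how $\eta$ is found, or on the basis of $V$, so both algorithms are covered.

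\begin{algorithm}[ht]
\caption{\scsp{} with $k=1$ and the shortest-step rule}\label{alg:scsp}
\begin{algorithmic}[1]
  \State $\alpha\gets0$
  \For{$m=1,\ldots,M$}
    \State $\alpha\gets\alpha+w_m\delta_{x_m}$
    \State If $\alpha$ has $N+1$ nodes, apply the pruning step \eqref{eq:step} to $\alpha$.
  \EndFor
  \State \Return $\scsp(\mu_M,V,\Sigma)\coloneqq\alpha$
\end{algorithmic}
\end{algorithm}

\subsection{Related approaches}
Several of the ideas we use are known. Van den Bos, Sanderse, Bierbooms, and van Bussel note that a streamed rule always has the moments of the samples read so far, and they characterize the nodes whose removal leaves nonnegative weights \cite[Theorem 1 and Lemma 2]{vdb}. Lemma \ref{lem:step} is a criterion of the same kind for the particular node chosen by \eqref{eq:step}. Cosentino, Oberhauser, and Abate study when a reduced support remains feasible after the points are perturbed \cite[Proposition 4]{coa}. In linear programming, it is standard that a nondegenerate basis stays feasible under small changes of the right-hand side, with a solution that varies linearly \cite[Chapter 5]{bt}. Our proof applies this principle to all steps of the stream at once.

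From \cite{bcn} we keep the plan of showing that the perturbed run repeats the original deletions and then discards each appended node. The margin $\gamma$ in our proof is the smallest of the gaps $\epsilon_j$ defined there. That paper also expresses the kernel vector at an appended node through an inverse Vandermonde matrix, which amounts to the formula for $\eta$ in Lemma \ref{lem:step}. We use none of these results without proof.

\section{Pruning steps through interpolation}
Call a set $Z\subset X$ of $N$ points \emph{unisolvent} if the matrix $(v_n(z))_{z\in Z,\,n\in[N]}$ is invertible. Then $V$ has a Lagrange basis $\{\ell_z\}_{z\in Z}$, where $\ell_z$ equals $1$ at $z$ and $0$ on the rest of $Z$. Testing against this basis shows that
\[
  \Pi_Z\alpha\coloneqq\sum_{z\in Z}\Big(\int\ell_z\,d\alpha\Big)\delta_z
\]
is the only signed measure on $Z$ with the moments of $\alpha$. This is the classical interpolatory quadrature rule for $\alpha$, and $\Pi_Z$ is a linear projection.

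\begin{lemma}\label{lem:step}
Let $Z$ be unisolvent, let $p\notin Z$, and let $\beta$ be a positive measure with support $Z\cup\{p\}$. Then $p$ is the unique minimizer in \eqref{eq:step} if and only if
\begin{equation}\label{eq:test}
  0<\Pi_Z\beta<2\beta\quad\text{on }Z.
\end{equation}
In that case the pruning step returns $\Pi_Z\beta$.
\end{lemma}

\begin{proof}
The moment matrix of $Z\cup\{p\}$ has rank $N$, so the kernel vector is unique up to scaling, and we may take $\eta=\beta-\Pi_Z\beta$. Then $\eta(p)=\beta(p)$, so the ratio in \eqref{eq:step} equals $1$ at $p$. Thus $p$ is the unique minimizer exactly when $|\eta(z)|<\beta(z)$ for all $z\in Z$, which is \eqref{eq:test}. The step then returns $\beta-\eta=\Pi_Z\beta$.
\end{proof}

\section{Stability under measure perturbations}
As in \cite{bcn}, the distance between two nonzero, finitely supported, positive measures is
\[
  \dTV(\alpha,\beta)=\frac{\|\alpha-\beta\|}{\|\alpha\|+\|\beta\|}.
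\]

\subsection{Assumptions}
The algorithmic settings in \cite[Assumption 4.1]{bcn} are built into Algorithm \ref{alg:scsp}. The two remaining conditions concern only the unperturbed input.

\begin{assumption}\label{assum}
The triple $(V,\mu_M,\Sigma)$ has the following properties.
\begin{itemize}
  \item Every set of $N$ nodes of $\mu_M$ is unisolvent, i.e., $V$ is a \emph{Chebyshev system} for $\mu_M$.
  \item The minimizer in \eqref{eq:step} is unique at each pruning step of $\scsp(\mu_M,V,\Sigma)$.
\end{itemize}
\end{assumption}

The admissible perturbations are those of \cite[Definition 4.2]{bcn}.

\begin{definition}
For $\tau>0$, let
\[
  X_\tau=\big\{x\in X\;\big|\;|v(x)|\le\tau^{-1}\|v\|_{L^1_\mu(X)}\text{ for all }v\in V\big\}.
\]
The set $P_\tau(\mu_M,\Sigma)$ consists of the pairs $(\wt\mu,\wt\Sigma)$ in which $\wt\mu$ is a finitely supported positive measure, $\wt\Sigma$ is an ordering of $\supp\wt\mu$ that begins with $\Sigma$, and all later nodes lie in $X_\tau$.
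\end{definition}

All of these measures are supported in $K=X_\tau\cup\supp\mu_M$, and every $v\in V$ is bounded on $K$. A unisolvent set $Z\subset K$ therefore has a finite Lebesgue constant,
\[
  \Lambda_Z\coloneqq\sup_{x\in K}\sum_{z\in Z}|\ell_z(x)|=\sup_{x\in K}\|\Pi_Z\delta_x\|\in[1,\infty),
\]
and the triangle inequality gives
\begin{equation}\label{eq:lebesgue}
  \|\Pi_Z\alpha\|\le\Lambda_Z\|\alpha\|\qquad\text{whenever }\supp\alpha\subset K.
\end{equation}

\subsection{Stability results}
The following is \cite[Theorem 4.1]{bcn}, together with a formula for the perturbed output and a new value of the constant.

\begin{theorem}[\scsp{} and \gscsp{} stability]\label{thm:main}
Suppose that Assumption \ref{assum} holds, and fix $\tau>0$. Put $\nu=\scsp(\mu_M,V,\Sigma)$ and $Z=\supp\nu$. There is a $\delta_0>0$, depending only on $(V,\mu_M,\Sigma,\tau)$, with the following property. If $(\wt\mu,\wt\Sigma)\in P_\tau(\mu_M,\Sigma)$ and $\dTV(\mu_M,\wt\mu)<\delta_0$, then $\wt\nu=\scsp(\wt\mu,V,\wt\Sigma)$ equals $\Pi_Z\wt\mu$, and
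\[
  \dTV(\nu,\wt\nu)\le C\,\dTV(\mu_M,\wt\mu),\qquad C=3\Lambda_Z\frac{\|\mu_M\|}{\|\nu\|}.
\]
\end{theorem}

The proof is in Appendix \ref{sec:proof}. If $V$ contains the constant functions, then $\|\nu\|=\|\mu_M\|$ and $C=3\Lambda_Z$. The constant $C$ involves none of the intermediate steps, although the radius $\delta_0$ does.

\begin{remark}\label{rem:sharp}
No choice of $\delta_0>0$ permits a constant smaller than $C/3$. For $x\in K$ and $t>0$, take $\wt\mu=\mu_M+t\delta_x$, appending $x$ to $\Sigma$ if it is new. For small $t$ the theorem gives $\wt\nu=\nu+t\,\Pi_Z\delta_x$, so
\[
  \lim_{t\downarrow0}\frac{\dTV(\nu,\wt\nu)}{\dTV(\mu_M,\wt\mu)}=\|\Pi_Z\delta_x\|\,\frac{\|\mu_M\|}{\|\nu\|}.
\]
The supremum of the right side over $x\in K$ is $C/3$.
\end{remark}

\section{Conclusion}
Under Assumption \ref{assum}, streaming pruning coincides with interpolatory quadrature on a fixed set of nodes for all small admissible perturbations. The stability theorem of \cite{bcn} is then the usual Lebesgue constant bound. The shortest-step rule makes no attempt to keep $\Lambda_Z$ small, and it would be interesting to find a streaming rule that does.

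\appendix

\section{Proof of \texorpdfstring{Theorem \ref{thm:main}}{the theorem}: Stability of \texorpdfstring{\scsp{} and \gscsp{}}{SCSP and GSCSP}}\label{sec:proof}

Let $(\wt\mu,\wt\Sigma)\in P_\tau(\mu_M,\Sigma)$ have ordered nodes $x_1,\ldots,x_{\wt M}$ and weights $\wt w_m>0$. The unperturbed run has no ties, so each of its steps deletes exactly one node. For $N\le m\le M$ it therefore holds $N$ nodes after processing $x_m$. Call this unisolvent set $Z_m$. For $m>M$, put $w_m=0$ and $Z_m=Z_M=Z$. Define
\begin{align*}
  \nu_m&=\Pi_{Z_m}\sum_{i\le m}w_i\delta_{x_i} &&(N\le m\le\wt M),\\
  \beta_m&=\nu_{m-1}+w_m\delta_{x_m} &&(N<m\le\wt M).
\end{align*}
Define $\wt\nu_m$ and $\wt\beta_m$ by the same formulas, with the weights $\wt w_i$ but \emph{the same sets} $Z_m$. Comparing moments gives $\nu_m=\Pi_{Z_m}\beta_m$ and $\wt\nu_m=\Pi_{Z_m}\wt\beta_m$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
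Pruning preserves moments. So for $N<m\le M$, the unperturbed run prunes $\beta_m$ to $\nu_m$, and Lemma \ref{lem:step} gives
\[
  \gamma\coloneqq\min_{N<m\le M}\;\min_{z\in Z_m}\;\min\big\{\nu_m(z),\,2\beta_m(z)-\nu_m(z)\big\}>0.
\]
For $m>M$ we have $\beta_m=\nu_m=\nu_M$. Hence, for all $N<m\le\wt M$,
\begin{equation}\label{eq:margin}
  \nu_m\ge\gamma\quad\text{and}\quad2\beta_m-\nu_m\ge\gamma\qquad\text{on }Z_m.
\end{equation}
Set
\[
  L=\max_{N\le m\le M}\Lambda_{Z_m},\qquad
  \delta_0=\min\Big\{\frac13,\;\frac{\gamma}{9L\|\mu_M\|}\Big\}.
\]
These numbers do not depend on the perturbation. Suppose that $\delta=\dTV(\mu_M,\wt\mu)<\delta_0$, and let $\varepsilon=\|\wt\mu-\mu_M\|$. From $\varepsilon\le\delta(2\|\mu_M\|+\varepsilon)$ and $\delta<1/3$ we get $\varepsilon\le3\delta\|\mu_M\|$, and so $3L\varepsilon<\gamma$.

By \eqref{eq:lebesgue} and $L\ge1$, both $\|\wt\nu_m-\nu_m\|$ and $\|\wt\beta_m-\beta_m\|$ are at most $L\sum_{i\le m}|\wt w_i-w_i|\le L\varepsilon$. The two quantities in \eqref{eq:margin} thus change by at most $3L\varepsilon<\gamma$, and
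\begin{equation}\label{eq:perturbed}
  0<\wt\nu_m<2\wt\beta_m\quad\text{on }Z_m,\qquad N<m\le\wt M.
\end{equation}

It follows that the perturbed run holds $\wt\nu_m$ after processing $x_m$. This is clear for $m=N$, since nothing has been pruned yet. If the run holds $\wt\nu_{m-1}$, which is positive on $Z_{m-1}$, then reading $x_m$ produces $\wt\beta_m$. This is a positive measure whose support $Z_{m-1}\cup\{x_m\}$ has $N+1$ points and contains $Z_m$. By \eqref{eq:perturbed} and Lemma \ref{lem:step}, it is pruned to $\wt\nu_m$.

Taking $m=\wt M$ gives $\wt\nu=\Pi_Z\wt\mu$. Since $\nu=\Pi_Z\mu_M$, we conclude from \eqref{eq:lebesgue} that
\[
  \dTV(\nu,\wt\nu)\le\frac{\|\Pi_Z(\wt\mu-\mu_M)\|}{\|\nu\|}\le\frac{\Lambda_Z\,\varepsilon}{\|\nu\|}\le3\Lambda_Z\frac{\|\mu_M\|}{\|\nu\|}\,\delta.\qedhere
\]
\end{proof}

\end{document}
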